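\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\orc}{\mathrm{or}}

\title{Oracle inference in adaptively-structured mixed models\\ at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many clusters a mixed model with $K$ unknown random-effects design functions needs in order to match an oracle that knows them. Suppose that the functions have $s$ derivatives, the error standard deviation is $\sigma$, and a fixed fraction of the $d$ clusters contain more than $K$ observations. We prove that the minimax squared Hellinger distance from the oracle's conditional distributions for the individual trajectories has exact order $\min\{1,(d\sigma^{1/s})^{-2s/(2s+1)}\}$, for all $d$ and all $\sigma\le1$. A penalized likelihood fit with a data-driven smoothing parameter attains this rate, with no conditions on the eigenvalues. The requirement of $K+1$ observations is sharp. Although two observations per cluster identify the model, the number of clusters needed rises from order $\sigma^{-1/s}$ to at least $\sigma^{-2}$ with $K$ observations, and to at least $\sigma^{-4}$ with fewer. Statistics built from pairs of observations suffer a corresponding loss of information even in larger clusters.
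\end{abstract}

\section{Introduction}

In this paper, we find the cost of learning the random-effects structure of a mixed model from the data. Cluster $i=1,\ldots,d$ supplies responses $Y_{ij}$ at covariate values $x_{ij}$, for $j=1,\ldots,n_i$, with
\begin{equation}\label{eq:model}
Y_{ij}=\mu_i(x_{ij})+\epsilon_{ij},\qquad
\mu_i(x)=f_0(x)+\sum_{k=1}^K u_{ik}f_k(x),
\end{equation}
where the $u_{ik}\sim N(0,1)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$ are independent. Ogden (2024) estimates $f_0,\ldots,f_K$ by penalized likelihood, and calls the result an adaptively-structured mixed model (AdaStruMM). The benchmark is an oracle that knows these functions and $\sigma$.

In Ogden's two-component simulations, which have small measurement error, the fit is close to the oracle with only 50 clusters of five observations. Two-step methods based on functional principal components analysis (FPCA) are not. Existing theory does not account for this, because it treats $\sigma$ as a constant. Small noise makes the benchmark harder to meet, since the oracle itself becomes more accurate. We ask three questions:
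\begin{enumerate}
\item \emph{Number of clusters.} How must $d$ grow as $\sigma$ decreases, if we are to match the oracle?
\item \emph{Cluster size.} Two observations per cluster identify the model. Are more needed for efficient learning?
\item \emph{Choice of method.} Does the full likelihood use information that covariance smoothing discards?
\end{enumerate}

For clusters of size $n$ and functions with $s$ derivatives, our answer to the first two questions is as follows.
\begin{center}
\begin{tabular}{lll}
Cluster size & Necessary for any method & Sufficient for penalized likelihood\\\hline
$n>K$ & $d\gg\sigma^{-1/s}$ & $d\gg\sigma^{-1/s}$\\
$n=K\ge2$ & $d\gg\sigma^{-2}$ & $d\gg\sigma^{-2-2/s}$\\
$2\le n<K$ & $d\gg\sigma^{-4}$ & $d\gg\sigma^{-4-3/s}$
\end{tabular}
\end{center}
For $n>K$ we obtain the exact minimax rate. Order $\sigma^{-1/s}$ points are needed just to interpolate one smooth curve to accuracy $\sigma$, and it turns out that this many clusters suffice to learn the whole structure. For the third question, we show that pairwise statistics remain subject to the barriers $\sigma^{-2}$ and $\sigma^{-4}$, whatever the bounded cluster size.

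\section{Background}

\subsection{Existing theory holds the noise level fixed}

Model \eqref{eq:model} is the reduced-rank model of James et al.\ (2000). Ogden (2024) proves that fitted trajectories converge to the oracle's. That result has no rate, and assumes a fixed spline basis, a fixed $\sigma$, a known rank and distinct eigenvalues. Yao et al.\ (2005) prove consistency of two-step predictors, and Gajardo et al.\ (2021) give rates for the associated predictive distributions.

At population level, Hall et al.\ (2006) establish the optimal rate for eigenfunctions from sparse data. Paul and Peng (2009) and He et al.\ (2024) give rates for likelihood and penalized spline estimators under eigengap conditions. Cai and Yuan (2011) and Yan and Yao (2026) give minimax theory from sparse to dense designs, for the mean and for FPCA respectively. These rates take the noise to be of constant order. For bounded cluster sizes, they distinguish neither two observations from $K+1$, nor likelihood from smoothing.

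\subsection{Related problems suggest a role for $K+1$}

The count $K+1$ is familiar as the number of entries per column needed in noiseless completion of a generic rank-$K$ matrix (Pimentel-Alarc\'on et al., 2016). The closest statistical result that we know is due to Thekumparampil et al.\ (2021). They consider many linear regressions with Gaussian covariates and a shared $K$-dimensional subspace. They show that alternating minimization has subspace error proportional to $\sigma$, and point out that a moment estimator does not. Their guarantees require at least order $K^2$ observations per regression and depend on a condition number. Our problem is nonparametric, our threshold is exactly $K+1$, and our main bound allows arbitrarily ill-conditioned components.

Several of our tools are borrowed. We analyse the penalized likelihood by a change of measure, following Barron and Cover (1991), Zhang (2006) and Chatterjee and Barron (2014). We combine this with the variational form of the EM identity (Neal and Hinton, 1998), and with maximal-volume bases (Goreinov and Tyrtyshnikov, 2001).

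\section{An AdaStruMM with automatic smoothing}

\subsection{Penalize a power of the expected roughness}

Fix integers $s,K\ge1$. Write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\|g\|_s^2=\|g\|^2+\|g^{(s)}\|^2$. For $\theta=(f_0,\ldots,f_K,\sigma)$, let $\ell(\theta)$ be the marginal log-likelihood under \eqref{eq:model}, let $C(x,x')=\sum_{k\ge1}f_k(x)f_k(x')$, and define
\[
W(\theta)=1+\sum_{k=0}^K\|f_k\|_s^2,\qquad
J(\theta)=\left\{\frac{dW(\theta)}{\sigma^2}\right\}^{1/(2s+1)},\qquad
\pen(\theta)=A\left\{J(\theta)+\frac{J(\theta)^2}{d}\right\}.
\]
The constant $A\ge1$ is specified in Section~\ref{sec:cond}. Let $\mathcal S$ be the space of splines of degree $2s-1$ on $d$ or more equal subintervals of $[0,1]$. We define $\hat\theta$ as a measurable maximizer of
\[
\ell(\theta)-\pen(\theta)\qquad\text{over } f_0,\ldots,f_K\in\mathcal S,\quad 0<\sigma\le1.
\]
A maximizer exists, because $\ell(\theta)\le\sum_in_i\log(1/\sigma)$ and the penalty grows as a power of $W/\sigma^2$. The criterion is invariant under rotation of $(f_1,\ldots,f_K)$, so the fitted components may be taken to be orthogonal.

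The penalty equals $\phi(W/\sigma^2)$ for a concave function $\phi$. Bounding $\phi$ by its tangent shows that $\hat\theta$ also maximizes $\ell-\hat\gamma W/(2\sigma^2)$, where $\hat\gamma=2\phi'\{W(\hat\theta)/\hat\sigma^2\}$. For $s=2$ this is Ogden's cubic spline criterion with a data-driven smoothing parameter, except that $W$ adds $1+E\|\mu_i\|^2$ to the expected wiggliness.

\subsection{Measure the distance from the oracle}

Under the true parameter, the distribution of $\mu_i(x)$ given all the data is $Q_{i,x}=N\{\mu_i^{\orc}(x),v_i(x)\}$, which depends only on cluster $i$. Substituting $\hat\theta$ gives $\hat Q_{i,x}=N\{\hat\mu_i(x),\hat v_i(x)\}$. No sample splitting is used. With $h^2(P,Q)=1-\int(dP\,dQ)^{1/2}$, our losses are
\[
\mathcal L=\frac1d\sum_{i=1}^d\int_0^1h^2(\hat Q_{i,x},Q_{i,x})\,dx,\qquad
\mathcal L_{\rm pt}=\frac1d\sum_{i=1}^d\int_0^1\min\left[1,\frac{\{\hat\mu_i(x)-\mu_i^{\orc}(x)\}^2}{v_i(x)}\right]dx.
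\]
The first controls the second, up to a constant. It also controls interval estimation. Given the data, the coverage of the plug-in interval for $\mu_i(x)$ differs from its nominal level by at most $2^{1/2}h(\hat Q_{i,x},Q_{i,x})$. The average squared coverage error is therefore at most $2\mathcal L$.

\section{Minimax theory}

\subsection{State the regularity conditions}\label{sec:cond}

The cluster sizes and covariates are independent of the random effects and errors, and satisfy the first two conditions below.
\begin{enumerate}
\item[(A1)] \emph{Cluster sizes.} The $n_i$ are independent with a common distribution on $\{1,\ldots,n\}$, where $n\ge2$ and $\operatorname{pr}(n_i=n)\ge p_0>0$.
\item[(A2)] \emph{Design.} Given the sizes, the $x_{ij}$ are independent and uniform on $[0,1]$.
\item[(A3)] \emph{Parameter class.} The true parameter $\theta_0$ lies in the set $\Theta_\sigma$ of parameters with error standard deviation $\sigma\in(0,1]$, $W\le R$ and $\inf_xC(x,x)\ge c_0$.
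\end{enumerate}
We assume (A1) and (A2) throughout. We fix $c_0\in(0,1]$ and a sufficiently large $R$, depending on $s$ and $K$. The last part of (A3) says that clusters vary at every $x$. The $f_k$ need not be splines, eigenvalues may coincide, and some components may be tiny or zero.

We fix $A\ge A_0(s,K,n)$, where $A_0$ is given by the proof of Lemma~\ref{lem:lik}. The fit does not use $\sigma$, $R$ or $c_0$. Constants in $\lesssim$ and $\asymp$ may depend on $(s,K,n,p_0,R,c_0,A)$, but never on $d$ or $\sigma$. Write
\[
\hat{\mathcal R}=\sup_{\theta_0\in\Theta_\sigma}E\mathcal L,\qquad
\mathcal R^*=\inf\,\sup_{\theta_0\in\Theta_\sigma}E\mathcal L,\qquad
r=(d\sigma^{1/s})^{-2s/(2s+1)}.
\]
Here $\hat{\mathcal R}$ is the risk of our fit. The infimum in $\mathcal R^*$ is over all procedures that output distributions $\hat Q_{i,x}$, including those that know $\sigma$.

\subsection{Results at individual level with more than $K$ observations}

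\begin{theorem}\label{thm:main}
If $n>K$, then for all $d\ge1$ and $\sigma\in(0,1]$,
\[
\mathcal R^*\asymp\hat{\mathcal R}\asymp\min(1,r).
\]
The same holds for point prediction under the loss $\mathcal L_{\rm pt}$.
\end{theorem}

The proofs are collected in the Appendix. Theorem~\ref{thm:main} shows that the oracle can be matched uniformly if and only if $d\sigma^{1/s}\to\infty$. The loss averages over all clusters, including any with a single observation. The reason behind the theorem is Lemma~\ref{lem:marg}: the $(K+1)$-point distributions of model \eqref{eq:model} control all its other finite-dimensional distributions, with constants that involve neither $\sigma$ nor the components.

Real trajectories need not have rank exactly $K$, so we also give an oracle inequality for general Gaussian processes. Let $H_i(\theta,\theta')$ be the integral over $x$ of the squared Hellinger distance between the distributions, under $\theta$ and $\theta'$, of a new response at $x$ given the data from cluster $i$.

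\begin{theorem}\label{thm:oracle}
Let $\theta_0$ have $\sigma\le1$ and possibly infinitely many components, with $C(x,x)<\infty$ for all $x$. Define
\[
\mathcal E=\inf_{\theta^*}\Big\{\frac{\pen(\theta^*)}d+\frac1{\sigma^2}\sum_{k\ge0}\|f_k-f_k^*\|^2\Big\},
\]
where $\theta^*=(f_0^*,\ldots,f_K^*,\sigma)$ has $f_k^*\in\mathcal S$, and $f_k^*=0$ for $k>K$. If $n>K$, then $E\{d^{-1}\sum_iH_i(\hat\theta,\theta_0)\}\lesssim\mathcal E$.
\end{theorem}

Omitted components are therefore harmless when their total variance is small relative to $\sigma^2$.

\subsection{Results at individual level with $K$ or fewer observations}

\begin{theorem}\label{thm:few}
\textup{(i)} If $n=K$, then $\mathcal R^*\gtrsim\min\{1,(d\sigma^2)^{-1}\}$, and $\hat{\mathcal R}\to0$ whenever $d\sigma^{2+2/s}\to\infty$. The lower bound holds for every $n\le K$, and also for $\mathcal L_{\rm pt}$.

\textup{(ii)} If $n<K$, then
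\[
\min\{1,(d\sigma^4)^{-1}\}\lesssim\mathcal R^*\le\hat{\mathcal R}\lesssim(d\sigma^{4+3/s})^{-2s/(2s+1)}.
\]
\end{theorem}

The three regimes are distinct for every $s\ge2$. The lower bounds use only polynomials. In (ii), the obstacle is one weak component, which affects the width of the oracle's intervals. With a fixed basis, as in Ogden's theory, all three exponents are determined.

\begin{corollary}\label{cor:fixed}
Let $\mathcal S$ instead be a fixed finite-dimensional space of continuously differentiable functions, containing the polynomials of degree $\min(n,K)$. Restrict $\Theta_\sigma$ to $f_k\in\mathcal S$, use a fixed norm on $\mathcal S$ in place of $\|\cdot\|_s$, and take $R$ large enough. Let $a=0$, $2$ or $4$ according as $n>K$, $n=K$ or $n<K$. Then $\mathcal R^*\to0$ requires $d\sigma^a\to\infty$. For any $\varepsilon>0$, the fit with suitable $s$ and $A$ has $\hat{\mathcal R}\to0$ whenever $d\sigma^{a+\varepsilon}\to\infty$.
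\end{corollary}

\subsection{Pairwise statistics cannot exploit larger clusters}

Write $z_{ij}=(x_{ij},Y_{ij})$. A \emph{pairwise statistic} has the form $T=\sum_i\sum_{j<k}\varphi(z_{ij},z_{ik})$, with $\varphi$ symmetric. With equal cluster sizes, examples include the sums from which fixed-bandwidth smoothers of the responses and their products are computed, and the score of a pairwise composite likelihood.

\begin{theorem}\label{thm:pair}
Let $\sigma\le1/8$ and $K\ge2$. Let $\theta_0$ have $f_0=0$, $f_1=1$, $f_2(x)=x$ and no other components. Obtain $\theta_1$ by setting $f_0(x)=\sigma x^2$. If $K\ge3$, obtain $\theta_2$ from $\theta_0$ by setting $f_3(x)=\sigma x^2$. Every pairwise statistic with finite variance under $\theta_0$ satisfies
\[
(E_1T-E_0T)^2\lesssim d\sigma^2\var_0(T),\qquad
(E_2T-E_0T)^2\lesssim d\sigma^4\var_0(T).
\]
Nevertheless, the oracle for $\theta_1$ or $\theta_2$ has expected loss $\mathcal L\gtrsim1$ under $\theta_0$.
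\end{theorem}

Linear combinations of pairwise statistics are pairwise, so the bounds also hold for the squared Mahalanobis distance between the means of any vector of them. Take $s=2$, $K=3$ and $n=4$. Pairwise statistics need order $\sigma^{-4}$ clusters to register a difference that matters for inference, while the likelihood matches the oracle once $d\gg\sigma^{-1/2}$.

\subsection{Results at population level}

Under an eigenvalue bound, we can say how well the random-effects design itself is learned, and deduce a result for untruncated squared error. Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the spans of $f_1,\ldots,f_K$ and $\hat f_1,\ldots,\hat f_K$.

\begin{theorem}\label{thm:span}
Let $n>K$. Consider a sequence $(d,\sigma,\theta_0)$ with $\theta_0\in\Theta_\sigma$ and $r\to0$, along which the $K$th eigenvalue of $C$ is bounded away from zero. Then
\[
\|\hat\Pi-\Pi\|_{\rm HS}^2=O_p(\sigma^2r+r^{2s}).
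\]
If also $d\sigma^{4/(2s-1)}\to\infty$, then $d^{-1}\sum_i\|\hat\mu_i-\mu_i^{\orc}\|^2=o_p(E\|\mu_1^{\orc}-\mu_1\|^2)$.
\end{theorem}

For $\sigma^2\ge d^{1/2-s}$ the first bound is $O_p\{(\sigma^2/d)^{2s/(2s+1)}\}$. This can be as small as $d^{-s}$, which is faster than the parametric rate when $s\ge2$.

\section{Discussion}

When measurements are precise, what matters is whether some clusters contain more observations than there are random effects. If they do, the likelihood learns from the near-exact linear relations among $K+1$ responses. This agrees with Ogden's simulations, where the population-level error was reported to be near its oracle bound from cluster size three when $K=2$, and from size five, the next size tried, when $K=3$.

Some questions remain. For $n\le K$ in the Sobolev class, we have located the exponents only within intervals of length $2/s$ and $3/s$. Theorem~\ref{thm:pair} bounds signal-to-noise ratios, and does not cover arbitrary nonlinear processing of pairwise statistics. Our upper bounds assume normality and concern a global maximizer, with the smoothing rule above rather than Ogden's approximate marginal likelihood.

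\section*{References}
{\small\parindent0pt\parskip2pt
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. \emph{Proc. IEEE Int. Symp. Inform. Theory}.

Gajardo, \'A., Dai, X. and M\"uller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 47--51.

Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517.

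He, S., Huang, J. Z. and He, K. (2024). Penalized spline estimation of principal components for sparse functional data: rates of convergence. arXiv:2402.05438.

James, G. M., Hastie, T. J. and Sugar, C. A. (2000). Principal component models for sparse functional data. \emph{Biometrika} 87, 587--602.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}. Kluwer.

Ogden, H. (2024). Adaptively-structured mixed models for simple clustered data. arXiv preprint, first posted January 2024.

Paul, D. and Peng, J. (2009). Consistency of restricted maximum likelihood estimators of principal components. \emph{Ann. Statist.} 37, 1229--1271.

Pimentel-Alarc\'on, D. L., Boston, N. and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE J. Sel. Top. Signal Process.} 10, 623--636.

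Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edn. Cambridge University Press.

Thekumparampil, K. K., Jain, P., Netrapalli, P. and Oh, S. (2021). Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.
\par}

\appendix
\section{Proofs}

\subsection{Collect notation and standard facts}

We use three standard facts about Sobolev functions and splines.
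\begin{enumerate}
\item[(S1)] For $L\ge1$, $\|g\|_\infty^2\lesssim L\|g\|^2+L^{1-2s}\|g\|_s^2$. Also $\|g'\|\lesssim\|g\|_s$.
\item[(S2)] The increasing eigenvalues $\kappa_l$ of $\|\cdot\|_s^2$ relative to $\|\cdot\|^2$ on $\mathcal S$ satisfy $\kappa_l\gtrsim l^{2s}$.
\item[(S3)] If $\|g\|_s<\infty$, some $g^*\in\mathcal S$ has $\|g^*\|_s\lesssim\|g\|_s$ and $\|g-g^*\|\lesssim d^{-s}\|g\|_s$.
\end{enumerate}
Fact (S1) consists of Sobolev interpolation inequalities. Fact (S2) follows from the min--max principle and piecewise polynomial approximation. For (S3), see Schumaker (2007, Chapter 6).

Write $|\cdot|$ for the Euclidean norm, $|v|_\Sigma^2=v^\T\Sigma v$, and $1_j$ for the $j$th coordinate vector. Matrix norms are operator norms. For $P=N_m(a,\Sigma)$ with $\Sigma$ invertible and $Q=N_m(a',\Sigma')$, let $e(P,Q)$ be the least $e$ such that
\[
|v^\T(a'-a)|\le e|v|_\Sigma,\qquad |v^\T(\Sigma'-\Sigma)w|\le e|v|_\Sigma|w|_\Sigma\qquad\text{for all }v,w.
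\]
An affine map makes $P$ standard normal and $Q=N\{b,\operatorname{diag}(t_j)\}$. Then
\[
1-h^2=\prod_j\{2t_j^{1/2}/(1+t_j)\}^{1/2}\exp[-b_j^2/\{4(1+t_j)\}].
\]
Hence, with constants depending only on $m$,
\begin{equation}\label{eq:he}
h(P,Q)\asymp\min\{1,e(P,Q)\}.
\end{equation}

Let $D_m(\theta,\theta')$ be the squared Hellinger distance between the laws of the responses at $m$ points, averaged over $[0,1]^m$. It is non-decreasing in $m$. Its average $D$ over the cluster size satisfies $p_0D_n\le D\le D_n$. The square roots of $D_m$ and $H_i$ satisfy the triangle inequality. We also use $h^2\le\KL$. Finally, set $J_0=(d/\sigma^2)^{1/(2s+1)}$, so that $r=J_0/d=J_0^{-2s}/\sigma^2$.

\subsection{Control a distribution by its margins}

\begin{lemma}\label{lem:marg}
Let $P=N_m(a,\Sigma)$ and $Q=N_m(a',\Sigma')$, where $\Sigma=\sigma^2I+FF^\T$, $\Sigma'=\sigma'^2I+GG^\T$, and $F,G$ have $K<m$ columns. Let $h_l$ be the largest Hellinger distance between corresponding $l$-dimensional margins, and let $\eta=\min(1,|\sigma'^2/\sigma^2-1|)$. With constants depending only on $m$,
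\begin{enumerate}
\item[\textup{(i)}] $\eta+h(P,Q)\lesssim h_{K+1}$.
\end{enumerate}
If $\sigma\le1$ and $\|\Sigma\|\le B$, then with constants depending on $m$ and $B$,
\begin{enumerate}
\item[\textup{(ii)}] $h(P,Q)\lesssim\sigma^{-1}h_K+\eta$ when $m=K+1\ge3$;
\item[\textup{(iii)}] $h(P,Q)\lesssim\sigma^{-2}h_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, let $e$ be the largest value of $e(\cdot,\cdot)$ over margins of the relevant size. By \eqref{eq:he}, we may assume that $e$ is small and bound $e(P,Q)$.

(i) The least eigenvalues of any $(K+1)$-dimensional principal blocks of $\Sigma$ and $\Sigma'$ are $\sigma^2$ and $\sigma'^2$. Hence $|\sigma'^2-\sigma^2|\le e\sigma^2$. Put $\Delta=GG^\T-FF^\T$. Since $\sigma|v|\le|v|_\Sigma$,
\begin{equation}\label{eq:local}
|v^\T\Delta w|\le2e|v|_\Sigma|w|_\Sigma
\end{equation}
whenever $v$ and $w$ are supported on a common set of $K+1$ indices.

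Choose a set $S$ of $\operatorname{rank}(F)$ rows of $F$ spanning the largest volume. By Cramer's rule, each other row is $F_j=\sum_{l\in S}c_{jl}F_l$ with $|c_{jl}|\le1$. The vector $w_j=1_j-\sum_lc_{jl}1_l$ satisfies $F^\T w_j=0$, so $|w_j|_\Sigma\le\sigma(K+1)^{1/2}$. Any $v$ can be written as
\[
v=w_0+\sum_{j\notin S}v_jw_j,
\]
with $w_0$ supported on $S$. As $\sigma|v_j|\le|v|_\Sigma$, each term in the sum has $\Sigma$-norm $\lesssim|v|_\Sigma$, and therefore so does $w_0$.

Inequality \eqref{eq:local} applies to the pairs $(w_0,w_0)$, $(w_0,w_j)$ and $(w_j,w_j)$. It extends to $(w_j,w_k)$ by the Cauchy--Schwarz inequality, because $w_j^\T\Delta w_k=(G^\T w_j)^\T G^\T w_k$. Summing gives $|v^\T\Delta v|\lesssim e|v|_\Sigma^2$. The same decomposition gives $|v^\T(a'-a)|\lesssim e|v|_\Sigma$. Thus $e(P,Q)\lesssim e$.

(iii) Every entry of $a'-a$ and $\Sigma'-\Sigma$ is $O(e)$, and $\Sigma\succeq\sigma^2I$. Thus $e(P,Q)\lesssim e/\sigma^2$.

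(ii) We may assume that $e/\sigma$ and $\eta$ are small. As in (iii), the means contribute $O(e/\sigma)$. Put $M=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Now let $w_j$ be the unit vector along $\Sigma^{-1/2}1_j$, and $\Pi_j=I-w_jw_j^\T$. The margin omitting $j$ gives $\|\Pi_jM\Pi_j\|\le e$. For $j\ne k$,
\[
\alpha_{jk}:=|\Pi_jw_k|=\min_t|w_k-tw_j|\ge\sigma B^{-1/2},
\]
because $\Sigma$ has condition number at most $B/\sigma^2$. Take a unit vector $v$ with $F^\T v=0$. Label the indices so that $v_1^2\ge1/m$ and $\alpha_{12}\le\alpha_{13}$.

Write $M=\Pi_1M\Pi_1+w_1z^\T+zw_1^\T$. Multiply on both sides by $\Pi_j$ and use $\|pq^\T+qp^\T\|\ge|p||q|$. This gives $|\Pi_jz|\le2e/\alpha_{1j}$ for $j=2,3$. Writing $z=t_2w_2+\Pi_2z$, we obtain
\[
|t_2|\alpha_{23}\le|\Pi_3z|+|\Pi_2z|\le4e/\alpha_{12},\qquad
|\Pi_1z|\le|t_2|\alpha_{12}+|\Pi_2z|\lesssim e/\sigma.
\]
Hence $M=tw_1w_1^\T+O(e/\sigma)$ for some real $t$.

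The unit vector $\bar v=\Sigma^{1/2}v/\sigma$ satisfies
\[
\bar v^\T M\bar v\ge\sigma'^2/\sigma^2-1\ge-\eta,\qquad
(\bar v^\T w_1)^2=\frac{v_1^2}{\sigma^2(\Sigma^{-1})_{11}}\ge\frac1m.
\]
It follows that $t\ge-O(\eta+e/\sigma)$, so $\Sigma'\succeq\{1-O(\eta+e/\sigma)\}\Sigma$. Since $e$ and $\eta$ are small, the hypotheses also hold with $P$ and $Q$ exchanged and $e,\eta,B,\sigma$ altered by bounded factors. This gives the reverse inequality, so $\|M\|\lesssim\eta+e/\sigma$.
\end{proof}

We apply the lemma by bounding each squared maximum by a sum over subsets and averaging over the design. For example, (i) gives $D_m\lesssim D_{K+1}$ for any two $K$-component parameters.

\subsection{Bound the error of the penalized likelihood}

\begin{lemma}\label{lem:lik}
Let $\theta_0$ and $\mathcal E$ be as in Theorem~\ref{thm:oracle}, with any $n\ge2$. If $A\ge A_0(s,K,n)$, then
\begin{align}
E\{D_n(\hat\theta,\theta_0)+\pen(\hat\theta)/d\}&\lesssim\mathcal E,\label{eq:a}\\
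E\Big\{\frac1d\sum_iH_i(\hat\theta,\theta_0)\Big\}&\lesssim\mathcal E+ED_{n+1}(\hat\theta,\theta_0).\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Write $J=J(\hat\theta)$, $\hat W=W(\hat\theta)$ and $\hat p=\pen(\hat\theta)$. Each of $d$, $\hat W$ and $\hat\sigma^{-2}$ lies in $[1,J^{2s+1}]$. Implied constants in Steps 1--3 depend only on $(s,K,n)$.

\emph{Step 1: bound the fitted random effects.} Let $q_i$ be the conditional law of $u_i$ under $\hat\theta$, and put $U=\sum_iE_{q_i}|u|^2$. Multiplying $\hat f_1,\ldots,\hat f_K$ by $\exp(t)$ is equivalent to giving $u_i$ covariance $\exp(2t)I$. At $t=0$, the derivative of $\ell$ is therefore $U-Kd$, and that of the penalty is at most $2\hat p$. Stationarity gives
\[
\omega:=1+U/d\le K+1+2\hat p/d\le(K+3)A(1+J/d)^2.
\]
Thus $L=J\omega^{1/(2s)}$ satisfies
\begin{equation}\label{eq:L}
1\le J\le L\le\{(K+3)/A\}^{1/2}\hat p.
\end{equation}

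\emph{Step 2: perturb the fit.} Choose $\lambda=2^b$, with $b$ an integer, such that $J/\hat W\le\lambda<2J/\hat W$. Draw $\delta_0,\ldots,\delta_K$ independently from the Gaussian density on $\mathcal S$ proportional to
\[
\exp\{-\lambda(\|g\|_s^2+L^{2s}\|g\|^2)/2\}.
\]
Independently, draw $\xi$ uniformly from $[-d^{-1/2}/2,d^{-1/2}/2]$. Let $\rho$ be the law of the parameter $\tilde\theta$ with $\tilde f_k=\hat f_k+\delta_k$ and $\tilde\sigma^{-2}=(1+\xi)\hat\sigma^{-2}$. Then $E_\rho\log(1+\xi)\ge-1/d$, and (S1) gives
\begin{equation}\label{eq:var}
E_\rho\delta_k(x)^2=\sup_{g\in\mathcal S}\frac{g(x)^2}{\lambda(\|g\|_s^2+L^{2s}\|g\|^2)}\lesssim\frac{L^{1-2s}}\lambda\le\frac{L\hat\sigma^2}{\omega d}.
\end{equation}

Define a non-random probability measure $\nu$ on parameters as follows. Draw an integer $b'$ with probability proportional to $(1+b'^2)^{-1}$. Draw the $f_k$ independently with density proportional to $\exp(-2^{b'}\|g\|_s^2/2)$ on $\mathcal S$. Independently, let $\log\sigma^{-2}$ be standard Cauchy.

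To bound $\KL(\rho,\nu)$, retain only the term $b'=b$ of the mixture. Its weight contributes $O\{\log(2J)\}$. So does the variance parameter, since the $\rho$-density of $\log\tilde\sigma^{-2}$ is at most $2d^{1/2}$. The Gaussian parts contribute at most
\[
\frac{\lambda\hat W}2+\frac{K+1}2\sum_l\log(1+L^{2s}/\kappa_l).
\]
By (S2) and comparison of the sum with an integral,
\begin{equation}\label{eq:kl}
\KL(\rho,\nu)\lesssim L.
\end{equation}

\emph{Step 3: bound the effect of the perturbation.} Let $\tilde q_i$ be the conditional law of $u_i$ under $\tilde\theta$. Bayes' formula gives
\[
\ell(\tilde\theta)-\ell(\hat\theta)=\sum_i\KL(q_i,\tilde q_i)+\sum_iE_{q_i}\log\frac{p_{\tilde\theta}(Y_i\mid u)}{p_{\hat\theta}(Y_i\mid u)}.
\]
Average over $\rho$, and write $\Gamma\ge0$ for the average of the first sum. The perturbations are independent and centred, so the second sum averages to
\[
\frac12\sum_in_iE_\rho\log(1+\xi)-\frac1{2\hat\sigma^2}\sum_{i,j}E_\rho\delta_0(x_{ij})^2\,(1+E_{q_i}|u|^2).
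\]
By \eqref{eq:var} and the definition of $\omega$,
\begin{equation}\label{eq:em}
E_\rho\ell(\tilde\theta)\ge\ell(\hat\theta)+\Gamma-O(L).
\end{equation}

Given $u$, the Kullback--Leibler divergence between the laws of one response at $x$ under $\hat\theta$ and $\tilde\theta$ is
\[
\frac{\xi-\log(1+\xi)}2+\frac{1+\xi}{2\hat\sigma^2}\Big\{\delta_0(x)+\sum_{k\ge1}u_k\delta_k(x)\Big\}^2.
\]
Its $\rho$-average is $\lesssim1/d+L(1+|u|^2)/(\omega d)$. Apply the chain rule to the joint law of $u$ and the new responses, first conditionally on cluster $i$ and then unconditionally. Marginalizing over $u$ gives
\begin{equation}\label{eq:close}
E_\rho\sum_iH_i(\hat\theta,\tilde\theta)\lesssim\Gamma+L,\qquad
d\,E_\rho D_{n+1}(\hat\theta,\tilde\theta)\lesssim L.
\end{equation}

\emph{Step 4: change measure.} Suppose that a random function $\Psi$ satisfies $E\exp\Psi(\theta)\le1$ for each fixed $\theta$. The Gibbs variational inequality and Jensen's inequality give
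\begin{equation}\label{eq:dv}
E_\rho\Psi(\tilde\theta)\le\KL(\rho,\nu)+X,\qquad X=\log\int\exp(\Psi)\,d\nu,\qquad EX\le0.
\end{equation}
The first inequality holds for every dataset, so $\rho$ may depend on the data.

First take $\Psi(\theta)=\{\ell(\theta)-\ell(\theta_0)\}/2+dD(\theta,\theta_0)$. Then $E\exp\Psi=(1-D)^d\exp(dD)\le1$. For any $\theta^*$ in the definition of $\mathcal E$, we have $\ell(\hat\theta)\ge\ell(\theta^*)-\pen(\theta^*)+\hat p$. Together with \eqref{eq:kl} and \eqref{eq:em}, this gives
\[
\tfrac12(\hat p+\Gamma)+dE_\rho D(\tilde\theta,\theta_0)\le c_1L+X+\tfrac12\{\pen(\theta^*)+\ell(\theta_0)-\ell(\theta^*)\},
\]
where $c_1=c_1(s,K,n)\ge1$. Take $A_0=16c_1^2(K+3)$, so that $c_1L\le\hat p/4$ by \eqref{eq:L}. By conditioning on the random effects,
\begin{equation}\label{eq:approx}
E\{\ell(\theta_0)-\ell(\theta^*)\}\le\frac{nd}{2\sigma^2}\sum_k\|f_k-f_k^*\|^2.
\end{equation}
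Therefore $E\{\hat p+L+\Gamma+dE_\rho D(\tilde\theta,\theta_0)\}\lesssim d\mathcal E$. The triangle inequality and \eqref{eq:close} now give \eqref{eq:a}.

Next, for fixed $\theta$, we have $EH_i(\theta,\theta_0)\le4D_{n+1}(\theta,\theta_0)$. To see this, fix the design and a new point. Let $P$ and $P'$ be the joint laws of $Y_i$ and the new response under $\theta_0$ and $\theta$. Let $P''$ combine the $P$-margin of $Y_i$ with the conditional law from $P'$. The expected squared distance between the conditional laws is $h^2(P,P'')$. Moreover, $h(P',P'')$ is the distance between the margins of $Y_i$, so is at most $h(P,P')$. The claim follows from the triangle inequality.

Since $\exp(t)\le1+2t$ on $[0,1]$, we may apply \eqref{eq:dv} to
\[
\Psi(\theta)=\sum_iH_i(\theta,\theta_0)-8dD_{n+1}(\theta,\theta_0).
\]
Use \eqref{eq:close} to replace $\tilde\theta$ by $\hat\theta$ in both terms. With \eqref{eq:kl} and $E(L+\Gamma)\lesssim d\mathcal E$, this proves \eqref{eq:b}.
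\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Fix $\theta^*$ and let $a^*=\sigma^{-2}\sum_k\|f_k-f_k^*\|^2$. As in \eqref{eq:approx}, $D_{n+1}(\theta^*,\theta_0)\lesssim a^*$. Apply Lemma~\ref{lem:marg}(i) to $\hat\theta$ and $\theta^*$ to obtain
\[
D_{n+1}(\hat\theta,\theta_0)\lesssim D_{n+1}(\hat\theta,\theta^*)+a^*\lesssim D_n(\hat\theta,\theta^*)+a^*\lesssim D_n(\hat\theta,\theta_0)+a^*.
\]
The result follows from \eqref{eq:a} and \eqref{eq:b}.\qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:main} and \ref{thm:few}}

The loss is at most one, so assume $r\le1$. By (S3), $\mathcal E\lesssim r+r^2+d^{-2s}/\sigma^2\lesssim r$, since $d^{-2s}/\sigma^2=r^{2s+1}$. Abbreviate $D_m=D_m(\hat\theta,\theta_0)$, and put $\eta=\min(1,|\hat\sigma^2/\sigma^2-1|)$.

Let $f=(f_1,\ldots,f_K)^\T$, and let $F$ have rows $f(x_{ij})^\T$. By (A3) and (S1),
\begin{equation}\label{eq:v}
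v_i(x)=f(x)^\T(I+F^\T F/\sigma^2)^{-1}f(x)\gtrsim\sigma^2.
\end{equation}
The conditional laws of a new response are $N(\mu_i^{\orc},v_i+\sigma^2)$ and $N(\hat\mu_i,\hat v_i+\hat\sigma^2)$. Let $e$ be the value of $e(\cdot,\cdot)$ for this pair. If $e,\eta<1$, then \eqref{eq:v} gives $|\hat\mu_i-\mu_i^{\orc}|\lesssim ev_i^{1/2}$ and $|\hat v_i-v_i|\lesssim(e+\eta)v_i$. By \eqref{eq:he} and Lemma~\ref{lem:lik},
\[
E\mathcal L\lesssim r+ED_{n+1}+E\eta^2,\qquad ED_n\lesssim r.
\]
Also $\mathcal L_{\rm pt}\lesssim\mathcal L$ by \eqref{eq:he}.

If $n>K$, Lemma~\ref{lem:marg}(i) gives $D_{n+1}+\eta^2\lesssim D_n$, so $E\mathcal L\lesssim r$.

If $n<K$, parts (i) and (iii) give $D_{n+1}+\eta^2\lesssim D_{K+1}\lesssim\sigma^{-4}D_2$. Hence $E\mathcal L\lesssim\sigma^{-4}r$, which is the stated bound.

If $n=K$, part (ii) gives $E\mathcal L\lesssim\sigma^{-2}r+E\eta^2$. The condition $d\sigma^{2+2/s}\to\infty$ says that $\sigma^{-2}r\to0$. It remains to show that $\eta\to0$ in probability, uniformly over $\Theta_\sigma$.

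Let $B_*=\max\{W(\theta_0)/\sigma^2,W(\hat\theta)/\hat\sigma^2\}$. By \eqref{eq:a}, $EJ(\hat\theta)\lesssim J_0$, so $B_*=O_p(\sigma^{-2})$. Under any parameter, (S1) shows that the difference between responses at $x$ and $x'$ has variance $2\sigma^2\{1+O(|x-x'|W/\sigma^2)\}$. For a small constant $c$ and $|x-x'|\le c\eta/B_*$, the fitted and true variances are therefore within a factor $1+\eta/8$ of $2\hat\sigma^2$ and $2\sigma^2$. Their ratio then differs from one by at least $\eta/2$. Such pairs have measure $\gtrsim\eta/B_*$, so \eqref{eq:he} gives
\[
\eta^3\lesssim B_*D_2=O_p(\sigma^{-2}r)
\]
uniformly, as required.\qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main} and \ref{thm:few}}

We use the following two-point bound. Fix $i$ and $x$, and condition on the size and covariates of cluster $i$. Suppose that two parameters give conditional data laws with Kullback--Leibler divergence $O(1)$. Suppose also that their oracle distributions at $x$ are at squared Hellinger distance at least $b$, whatever the responses. Then any estimate has expected squared distance $\gtrsim b$ from the oracle, on average over the two parameters. This follows from the triangle inequality and $\int\min(dP,dQ)\ge\exp\{-\KL(P,Q)\}/2$ (Tsybakov, 2009, Lemma 2.6). When the two oracle variances agree, the same argument applies to the metric in $\mathcal L_{\rm pt}$.

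\emph{Theorem~\ref{thm:main}.} Let $f_1=1$ be the only component, so that $v_i(x)\le\sigma^2$. Take a smooth function $0\le\psi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $N=\lceil2\max(J_0,\sigma^{-1/s})\rceil$ and $t=cN^{-s}$, and let
\[
f_0(x)=t\sum_{l=1}^N\zeta_l\psi(Nx-l+1),
\]
with $\zeta$ uniform on $\{0,1\}^N$. For a small constant $c$, we have $\|f_0\|_s\le1$ and $t\le\sigma$.

Let $x$ lie in the middle half of the $l$th of the $N$ bins. With probability at least $2^{-n}$, cluster $i$ has no point in this bin. On that event, flipping $\zeta_l$ shifts $Q_{i,x}$ by exactly $t$, so $b\gtrsim t^2/\sigma^2$. Every response covariance matrix is at least $\sigma^2I$, so the divergence is at most $dnt^2/(2N\sigma^2)\lesssim1$. Averaging the two-point bound over $i$, $x$ and $\zeta$ gives risk $\gtrsim t^2/\sigma^2\asymp\min(1,r)$.

\emph{Theorem~\ref{thm:few}.} The construction is stated generally for later use. Let $1\le m\le\min(n,K)$, $0<t\le1$ and $g(x)=t\sigma x^m$. Let $\theta_0$ have mean zero, components $f_k(x)=x^{k-1}$ for $k\le m$, and no others. Let $\theta_1$ have mean $g$ instead. If $m<K$, let $\theta_2$ be $\theta_0$ with the additional component $g$.

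For a given design, let $\Sigma=\sigma^2I+FF^\T$ be the response covariance under $\theta_0$, let $\mathbf g$ contain the values of $g$, and put $\tau=\mathbf g^\T\Sigma^{-1}\mathbf g$. The divergences of $\theta_1$ and $\theta_2$ from $\theta_0$ for this design are $\tau/2$ and $\{\tau-\log(1+\tau)\}/2\le\tau^2/4$. We always have $\tau\le nt^2$.

At any $m$ points, $x^m$ agrees with $x^m-\prod_j(x-x_j)$. This polynomial has degree less than $m$, and its coefficient vector $\beta$ has $|\beta|\le2^m$. Thus $\mathbf g=t\sigma F\beta$. Since $F^\T\Sigma^{-1}F\preceq I$,
\begin{equation}\label{eq:tau}
\tau\le4^mt^2\sigma^2\qquad\text{for every design with at most }m\text{ points}.
\end{equation}

We now compare the oracles for cluster $i$. Passing from $\theta_0$ to $\theta_1$ leaves $v_i(x)$ unchanged and shifts the oracle mean by
\[
\Delta(x)=g(x)-f(x)^\T F^\T\Sigma^{-1}\mathbf g.
\]
Passing from $\theta_0$ to $\theta_2$ increases the oracle variance by $\Delta(x)^2/(1+\tau)$. This follows by conditioning on the additional random effect, whose posterior variance is $1/(1+\tau)$.

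The function $\Delta$ is $t\sigma$ times a monic polynomial of degree $m$. Removing intervals of radius $1/(4m)$ around the real parts of its roots leaves a set of measure at least $1/2$ on which $|\Delta(x)|\ge t\sigma(4m)^{-m}$.

With probability bounded below, the cluster has a point in each of $m$ fixed disjoint closed intervals. On that event, polynomial interpolation of the corresponding responses shows that $v_i(x)\lesssim\sigma^2$ under $\theta_0$. On this event and this set of $x$, \eqref{eq:he} gives
\begin{equation}\label{eq:sep}
b\gtrsim t^2\ \text{ for }(\theta_0,\theta_1),\qquad b\gtrsim t^4\ \text{ for }(\theta_0,\theta_2).
\end{equation}

Now take $m=n\le K$. By \eqref{eq:tau}, the total divergences are $O(dt^2\sigma^2)$ and $O(dt^4\sigma^4)$. Choose $t^2=\min\{1,(d\sigma^2)^{-1}\}$ in the first case and $t^4=\min\{1,(d\sigma^4)^{-1}\}$ in the second. The two-point bound gives the results.\qed

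\subsection{Proof of Corollary~\ref{cor:fixed}}

On a fixed finite-dimensional space, (S1) and (S2) hold for every $s$ and any norm, with constants depending on $\mathcal S$, the norm and $s$. Fact (S3) is not needed, since we can take $\theta^*=\theta_0$. The upper bounds therefore hold for every $s$, and we take $s\ge3/\varepsilon$.

For $n\le K$, the polynomial constructions above lie in $\mathcal S$. For $n>K$, use $(\theta_0,\theta_1)$ with $m=1$ and $t^2=1/d$. The bounds $\tau\le nt^2$ and \eqref{eq:sep} give $\mathcal R^*\gtrsim1/d$.\qed

\subsection{Proof of Theorem~\ref{thm:pair}}

The three parameters are those constructed above, with $m=2$ and $t=1$. The last assertion follows from \eqref{eq:sep}.

Given $u_i$ and $n_i$, the $z_{ij}$ are independent and identically distributed. Write $\varphi_{jk}=\varphi(z_{ij},z_{ik})$. Then
\[
\operatorname{cov}(\varphi_{12},\varphi_{13})=\var E(\varphi_{12}\mid z_{i1},u_i)\ge0,\qquad
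\operatorname{cov}(\varphi_{12},\varphi_{34})=\var E(\varphi_{12}\mid u_i)\ge0.
\]
With $\bar n=E\binom{n_i}2$, it follows that $\var_0(T)\ge d\bar n\var_0(\varphi_{12})$.

Let $\chi_l^2$ be the chi-squared divergence of the law of $(z_{i1},z_{i2})$ under $\theta_l$ from that under $\theta_0$. By the Cauchy--Schwarz inequality,
\[
(E_lT-E_0T)^2\le(d\bar n)^2\chi_l^2\var_0(\varphi_{12})\le d\bar n\chi_l^2\var_0(T).
\]
For two points, \eqref{eq:tau} gives $\tau\le16\sigma^2\le1/4$. Direct Gaussian integration yields $\chi_1^2=E\exp(\tau)-1\lesssim\sigma^2$ and $\chi_2^2=E(1-\tau^2)^{-1/2}-1\lesssim\sigma^4$.\qed

\subsection{Proof of Theorem~\ref{thm:span}}

By \eqref{eq:a} and Lemma~\ref{lem:marg}(i), we have $D_{K+2}+\eta^2=O_p(r)$ and $J(\hat\theta)=O_p(J_0)$. Hence $W(\hat\theta)=O_p(1)$. It suffices to work on events where $D_{K+2}+\eta^2\lesssim r$ and $W(\hat\theta)\lesssim1$, allowing constants to depend on the event and on the eigenvalue bound.

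All fitted functions are then bounded, so \eqref{eq:he} gives $\|\hat f_0-f_0\|^2+\|\hat C-C\|_{\rm HS}^2\lesssim r$. Take the $\hat f_k$ to be orthogonal for $k\ge1$. By Weyl's inequality, their norms are eventually bounded below. The normalized eigenfunctions $\phi_1,\ldots,\phi_K$ of $C$ have $\|\phi_k\|_s\lesssim1$. Therefore
\[
g_0=(I-\Pi)(\hat f_0-f_0),\qquad g_k=(I-\Pi)\hat f_k\quad(k\ge1)
\]
all have $\|g_k\|_s\lesssim1$. Put $\delta^2=\sum_{k=0}^K\|g_k\|^2$.

For $x\in[0,1]^{K+1}$, let $(\mathcal Dg)(x)$ be the determinant with rows $\{\phi_1(x_j),\ldots,\phi_K(x_j),g(x_j)\}$. Then $\mathcal Dg=\sum_ja_j(x)g(x_j)$, with bounded cofactors $a_j(x)$, and $\mathcal D$ annihilates $f_1,\ldots,f_K$. Expanding the determinant gives
\[
\int(\mathcal Dg)^2\,dx=(K+1)!\,\|(I-\Pi)g\|^2.
\]
Consequently,
\[
\delta^2\lesssim\iint\Big[(\mathcal Dg_0)(x)^2+\Big\{\sum_{k\ge1}(\mathcal Dg_k)(x)\hat f_k(z)\Big\}^2\Big]dx\,dz.
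\]

Consider responses at the $K+2$ points $(x,z)$. The contrast $\sum_ja_j(x)Y_j$ has true standard deviation $O(\sigma)$. The two quantities squared in the integrand are the fitted-minus-true differences in its mean and in its covariance with the response at $z$.

Let $e$ be the value of $e(\cdot,\cdot)$ for the true and fitted laws at these points. Where $e\le1$, the integrand is $\lesssim\sigma^2e^2$. The set where $e>1$ has measure $\lesssim r$, and there the integrand is $\lesssim\sum_k\|g_k\|_\infty^2$. By \eqref{eq:he} and (S1), for any $L\ge1$,
\[
\delta^2\lesssim\sigma^2r+r(L\delta^2+L^{1-2s}).
\]
Taking $L=c/r$, with $c$ small, gives $\delta^2\lesssim\sigma^2r+r^{2s}$. The first assertion follows from
\[
\|\hat\Pi-\Pi\|_{\rm HS}^2=2\sum_{k\ge1}\|g_k\|^2/\|\hat f_k\|^2.
\]

The additional condition says that $r=o(\sigma^{2/(2s-1)})$. By (S1),
\[
\|g_k\|_\infty^2\lesssim(\sigma^2r+r^{2s})^{1-1/(2s)}=o(\sigma^2).
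\]
Write $\Pi(\hat f_0-f_0)=\beta^\T f$ and $(\Pi\hat f_1,\ldots,\Pi\hat f_K)=f^\T M$. The bounds on $\hat f_0-f_0$ and $\hat C-C$ imply that $\beta\to0$ and $MM^\T\to I$.

For every design, $\|\Sigma^{-1/2}F\|\le1$ and $\|\Sigma^{-1/2}\|\le1/\sigma$. Since also $\eta\to0$, the supremum $\bar e$ of $e(\cdot,\cdot)$ over all designs with at most $n+1$ points tends to zero.

Standardize $Y_i$ and a new response at $x$ by the true mean and Cholesky factor, with the new response last. Let $Z_i$ be the standardized $Y_i$. In these coordinates, the fitted law has mean $O(\bar e)$ and covariance $I+O(\bar e)$. The normal conditioning formula and \eqref{eq:v} give, for all $i$ and $x$,
\[
\{\hat\mu_i(x)-\mu_i^{\orc}(x)\}^2\lesssim\bar e^2v_i(x)(1+|Z_i|^2).
\]
Given the design, $Z_i$ is standard normal, and $E\int v_i(x)\,dx=E\|\mu_1^{\orc}-\mu_1\|^2$. Markov's inequality applied to $d^{-1}\sum_i(1+|Z_i|^2)\int v_i(x)\,dx$ completes the proof.\qed

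\end{document}
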